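\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{algorithmic,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\fro}[1]{\Vert #1\Vert_F}
\newcommand{\op}[1]{\Vert #1\Vert_{\mathrm{op}}}
\newcommand{\nuc}[1]{\Vert #1\Vert_{\mathrm{nuc}}}
\newcommand{\act}[1]{\langle #1\rangle}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mQ}{\mathcal{Q}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Optimal Strongly Convex Constraints for Conditional Gradient-Type Methods with Applications to Robust PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

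\begin{document}
\maketitle

\begin{abstract}
To speed up a conditional gradient-type method for Robust PCA, Garber, Kaplan and Sabach proposed replacing the $\ell_1$ ball with a strongly convex $\ell_{1+\delta}$ ball. The rate becomes $O(R^2/t^2)$, where $R$ is the radius of curvature of the ball, but $R$ is polynomial in the dimension and exact recovery is lost. We determine how far this idea can be taken. Consider $\mu$-incoherent $n\times n$ matrices of rank at most $r$ with $d$ arbitrary corruptions per row and column, where $\theta=\mu rd/n\le1/100$. Among all norms that recover every such instance exactly, the least value of $R^2$ is $(1+O(\sqrt\theta))(1+r+\theta\mu r)$. An explicit norm attains this value, and so combines exact recovery with a dimension-free $O(1/t^2)$ rate. For sign-invariant norms, the lower bound also applies to the actual error of the method. For norms that treat the matrix as an unordered list of entries, such as elastic nets, the optimum is $\Theta(r+\theta^2n)$, and the dimension cannot be avoided.
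\end{abstract}

\section{Introduction}

This paper is about the choice of the norm $N$ in the Robust PCA problem
\begin{equation}\label{eq:model}
\min\Big\{f(X,Y):=\tfrac12\fro{X+Y-M}^2:\ \nuc{X}\le\tau,\ N(Y)\le s,\ X,Y\in\reals^{n\times n}\Big\},
\end{equation}
whose purpose is to split $M$ into a low-rank part $X$ and a sparse part $Y$. Let $E_{ij}$ denote the matrix units. We always scale $N$ so that $N(E_{11})=1$, as is the case for the entry-wise $\ell_p$ norms.
\medskip

The usual choice is the $\ell_1$ norm, because it recovers the two parts exactly \cite{CLMW,CSPW}. Suppose that $M=L+S$, where $L$ has rank $r$ and is $\mu$-incoherent, and $S$ has at most $d$ nonzero entries in each row and column. By a theorem of Hsu, Kakade and Zhang \cite{HKZ}, if
\[
\theta:=\mu rd/n
\]
is at most $1/15$, then $(L,S)$ is the only solution for $\tau=\nuc L$ and $s=\norm S_1$. This holds whatever the positions and sizes of the corruptions are. We call a norm with this property \emph{exact}.
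\medskip

Garber, Kaplan and Sabach \cite{GKS} gave a computational reason to use a different norm. Their method alternates a conditional gradient step in $Y$ with a low-rank proximal step in $X$, building on \cite{GH15,AHHL}. For the $\ell_1$ norm they prove the rate $O(s^2/t)$. If the unit ball of $N$ is strongly convex with radius of curvature $R$, they prove the rate $O(R^2s^2/t^2)$, for every input $M$. They therefore propose the $\ell_{1+\delta}$ norm. This choice has two costs. The factor $R^2$ is of order $n^{2(1-\delta)/(1+\delta)}$ \cite[Table 1]{GKS}, so for small $\delta$ the second rate improves on the first only after nearly $n^2$ iterations. In addition, the recovery is only approximate \cite[Table 2]{GKS}. We ask whether these costs are necessary: \emph{how small can $R$ be for an exact norm?}
\medskip

Recent lower bounds for strongly convex sets \cite{Halbey,GL,T4} and for low-rank proximal steps \cite{Garber26} do not answer this question. In those works the feasible set is picked to make optimization hard, while here it is picked to make optimization easy, subject to recovery. The $O(1/t^4)$ guarantee of \cite{GL} for a single block is also proportional to $R^2$, so the question is not tied to one algorithm.
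\medskip

The closest earlier work is on exact regularization. A small quadratic term can be added to an $\ell_1$ objective without changing its minimizer \cite{FT,LY}. Zhang, Cai, Cheng and Zhu \cite{ZCCZ} prove this for Robust PCA with random corruptions, and Bruer et al.\ \cite{BTCB} trade the weight of the quadratic against the sample size in linear inverse problems. These results concern one family of regularizers, and they give no bound for other choices. In fact, we will see that elastic net balls can be polynomially far from optimal. Optimization over all convex regularizers is studied in \cite{TGV}, with recovery rather than curvature as the criterion.
\medskip

Our answer is expressed through the quantity
\[
\Gamma^2:=1+r+\theta\mu r=1+r+\frac{\mu^2r^2d}{n},
\]
which is $O(\mu r)$ in every dimension. In informal terms, we prove the following.
\begin{enumerate}
\item There is an explicit exact norm with $R\le(1+O(\sqrt\theta))\Gamma$. With it, the method of \cite{GKS} has rate $O(\Gamma^2s^2/t^2)$. Both costs of the $\ell_{1+\delta}$ norm disappear, and the tolerated fraction of corruptions is still of order $1/(\mu r)$.
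\item Every exact norm has $R\ge(1-O(\theta))\Gamma$, even if the nuclear norm is replaced by another unitarily invariant norm. So the construction is optimal, including its leading constant as $\theta\to0$. For norms that ignore the signs of the entries, the method has worst-case error $\Omega(\Gamma^2s^2/t^2)$.
\item Among exact norms that are invariant under all permutations of the $n^2$ entries, the least $R^2$ is $\Theta(r+\theta^2n)$. When a constant fraction of the entries is corrupted, a dimension-free radius therefore requires a norm that uses the rows and columns.
\end{enumerate}
Table \ref{table:results} collects these bounds. As in \cite{GKS}, the convergence rate holds for every $M$, and the model $M=L+S$ is used only for recovery. Within that model, non-convex methods converge linearly \cite{NNSAJ}, and we do not claim to outperform them there.

\begin{table}[h]\renewcommand{\arraystretch}{1.3}
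\begin{center}{\small
\begin{tabular}{|l|c|c|c|}\hline
norm $N$ & exact & factor $R^2$ in the rate $R^2s^2/t^2$ & source\\\hline
$\ell_1$ & yes & $\infty$ (rate $s^2/t$) & \cite{HKZ,GKS}\\\hline
$\ell_{1+\delta}$, $\delta$ fixed & no & $\Theta(n^{2(1-\delta)/(1+\delta)})$ & \cite{GKS}, Section \ref{sec:lp}\\\hline
best exact, permutation-invariant & yes & $\Theta(r+\theta^2n)$ & Theorem \ref{thm:perm}\\\hline
best exact & yes & $(1+O(\sqrt\theta))(1+r+\theta\mu r)$ & Theorems \ref{thm:upper}, \ref{thm:lower}\\\hline
\end{tabular}}
\caption{Choices of the constraint on the sparse component in Problem \eqref{eq:model}.}\label{table:results}
\end{center}
\end{table}

\section{Preliminaries}

Balls, normals and curvature refer to the Frobenius norm, and $B(C,R)$ is the closed ball with center $C$ and radius $R$. The spectral norm is $\op\cdot$. For a matrix $A$, we write $\rho_i(A)$ and $\gamma_j(A)$ for the $\ell_1$ norms of row $i$ and column $j$. A norm is \emph{absolute} if it depends only on the absolute values of the entries.

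\subsection{Strong convexity of sets and norms}

\begin{definition}[radius of curvature]\label{def:curv}
A convex body $\mK$ is $(1/R)$-strongly convex if for all $Y,Y'\in\mK$ and $\alpha\in[0,1]$ it contains the ball with center $\alpha Y+(1-\alpha)Y'$ and radius $\alpha(1-\alpha)\fro{Y-Y'}^2/(2R)$. We denote by $R(N)\in(0,\infty]$ the least such $R$ for the unit ball of $N$.
\end{definition}

This property is equivalent to each of the following two \cite{Vial,GI}:
\begin{itemize}
\item $\mK$ is an intersection of balls of radius at most $R$.
\item $\mK\subseteq B(Y-R\xi,R)$ for every $Y\in\partial\mK$ and every unit outer normal $\xi$ at $Y$.
\end{itemize}
The second shows that an oblique normal forces a large radius.

\begin{lemma}\label{lem:oblique}
Let $D=\max\{\fro Y:N(Y)\le1\}$. If $S\ne0$ and $\Lambda\in\partial N(S)$, then
\[
R(N)\ge D\,\frac{\fro\Lambda\fro S}{\act{\Lambda,S}}.
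\]
\end{lemma}
\begin{proof}
We may assume that $N(S)=1$ and $R=R(N)<\infty$. Let $\xi=\Lambda/\fro\Lambda$. If $N(Y)\le1$, then both $Y$ and $-Y$ lie in $B(S-R\xi,R)$. By the parallelogram law,
\[
\fro Y^2\le R^2-\fro{S-R\xi}^2=2R\act{\xi,S}-\fro S^2\le R^2\act{\xi,S}^2/\fro S^2.\qedhere
\]
\end{proof}
Our normalization gives $D\ge1$.

\subsection{Incoherence and exact norms}

Fix integers $n,r,d\ge1$ and a real number $\mu\ge1$. Put $\nu:=\mu r/n$, so that
\[
\theta=\nu d\qquad\text{and}\qquad\theta\mu r=\nu^2dn.
\]

\begin{definition}[admissible pair]
A matrix $L$ with compact SVD $U\Sigma V^\top$ is incoherent if its rank is at most $r$ and every row of $U$ and of $V$ has squared Euclidean norm at most $\nu$. A matrix $S$ is sparse if it has at most $d$ nonzero entries in each row and column. If both hold, the pair $(L,S)$ is admissible.
\end{definition}

\begin{definition}[exact norm]\label{def:exact}
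A norm $N$ is exact if every admissible pair $(L,S)$ is the unique solution of Problem \eqref{eq:model} with $M=L+S$, $\tau=\nuc L$ and $s=N(S)$.
\end{definition}

Since admissibility is invariant under scaling, working with norms loses nothing. If an origin-symmetric convex body recovers all admissible pairs with $S$ on its boundary, then its gauge is exact. This covers, for example, sublevel sets of the elastic net.

For an incoherent $L$, let $\Pi(A):=UU^\top A+AVV^\top-UU^\top AVV^\top$.

\begin{lemma}\label{lem:proj}
Every matrix $A$ satisfies
\[
|\Pi(A)_{ij}|\le\nu\big(\rho_i(A)+\gamma_j(A)+\op A\big),\qquad\fro{\Pi(A)}\le\sqrt{2r}\op A.
\]
If $S$ is sparse and $\fro S\le1$, then $\sum_i\rho_i(S)^2\le d$, $\sum_j\gamma_j(S)^2\le d$, and
\[
|\Pi(S)_{ij}|\le\nu\big(\rho_i(S)+\gamma_j(S)+\sqrt\theta\big),\qquad\fro{\Pi(S)}\le\sqrt{2\theta}.
\]
\end{lemma}
\begin{proof}
The bound on the rows of $U$ and $V$ gives $|\Pi(A)_{ij}|\le\nu(\gamma_j(A)+\rho_i(A)+\op{U^\top AV})$. The orthogonal decomposition $\Pi(A)=UU^\top A+(I-UU^\top)AVV^\top$ gives $\fro{\Pi(A)}^2\le\fro{U^\top A}^2+\fro{AV}^2$. This proves the first claim. For $S$, the two sums are bounded by Cauchy--Schwarz. Column $j$ of $U^\top S$ has norm at most $\sqrt\nu\,\gamma_j(S)$, so $\fro{U^\top S}^2\le\theta$. In the same way $\fro{SV}^2\le\theta$, and the second claim follows.
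\end{proof}

\section{Construction and Results}

The following is assumed from now on.
\begin{assumption}
$\theta=\mu rd/n\le1/100$.
\end{assumption}
In particular, $\nu\le\theta$ and $dr\le n/100$.

Algorithm \ref{alg} is the method of \cite{GKS} applied to Problem \eqref{eq:model}, with its step-sizes for strongly convex sets.\footnote{The detailed theorem in \cite{GKS} prints the step-size with numerator $1$. The lemma from which it is derived has numerator $3$, and we follow the lemma.} Here $(X^*,Y^*)$ is a fixed optimal solution, and we write $h_t:=f(X_t,Y_t)-f(X^*,Y^*)$. As explained in \cite{GKS}, a valid $V_t$ is obtained from one SVD of rank $\mathrm{rank}(X^*)$.

\begin{algorithm}[h]
\caption{The alternating method of \cite{GKS} for Problem \eqref{eq:model}}\label{alg}
\begin{algorithmic}[1]
\STATE input: a feasible pair $(X_1,Y_1)$
\FOR{$t=1,2,\ldots$}
\STATE $\eta_t=3/(t+5)$ and $G_t=M-X_t-Y_t$
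\STATE $W_t\in\argmax\{\act{G_t,W}:N(W)\le s\}$ and $A_t=X_t+Y_t-W_t+G_t/\eta_t$
\STATE choose $V_t$ with $\nuc{V_t}\le\tau$ and $\fro{V_t-A_t}\le\fro{X^*-A_t}$
\STATE $(X_{t+1},Y_{t+1})=(1-\eta_t)(X_t,Y_t)+\eta_t(V_t,W_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We now define our constraint sets. Given $\lambda>0$, $\kappa\ge0$ and $R_0>1$, let
\begin{align}
\mQ&:=\big\{(Z,a,b)\in\reals^{n\times n}\times\reals^n\times\reals^n:\ |Z_{ij}|\le\lambda+\sqrt\kappa\,(a_i+b_j)\text{ for all }i,j\big\},\nonumber\\
\mC&:=\big\{(Z,a,b)\in\mQ:\ 1+\fro Z^2+\norm a_2^2+\norm b_2^2\le R_0^2\big\},\nonumber\\
F(Y)&:=\fro Y^2+\max_{(Z,a,b)\in\mC}\big\{2\act{Z,Y}-\norm a_2^2-\norm b_2^2\big\},\qquad\mK:=\{Y:F(Y)\le1\}.\label{eq:K}
\end{align}
Each triple in $\mC$ imposes the constraint
\begin{equation}\label{eq:ball}
\fro{Y+Z}^2\le1+\fro Z^2+\norm a_2^2+\norm b_2^2.
\end{equation}
Thus $\mK$ is an intersection of balls of radius at most $R_0$, and it is $(1/R_0)$-strongly convex. It is invariant under sign changes of the entries, contains $0$ in its interior, and lies in $B(0,1)$.

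If $\mC$ is replaced by $\mQ$ in \eqref{eq:K}, then the maximum is attained by any triple in $\mQ$ with
\begin{equation}\label{eq:maximizer}
a_i=\sqrt\kappa\,\rho_i(Y),\quad b_j=\sqrt\kappa\,\gamma_j(Y),\quad Z_{ij}=\big(\lambda+\sqrt\kappa(a_i+b_j)\big)\sign Y_{ij}\ \text{ when }Y_{ij}\ne0.
\end{equation}
Evaluating it gives
\begin{equation}\label{eq:uncapped}
F(Y)\le\fro Y^2+2\lambda\norm Y_1+\kappa\sum_i\rho_i(Y)^2+\kappa\sum_j\gamma_j(Y)^2.
\end{equation}
The right-hand side is an elastic net plus the exclusive lasso penalty \cite{ZJH} on rows and on columns. The latter raises the $\ell_1$ weight only in rows and columns that are heavily corrupted. The set $\mK$ is obtained by writing the sublevel set of this function as an intersection of balls, and discarding the balls of radius above $R_0$. The work is to show that the discarded balls are never needed for recovery.

\subsection{Overview of the main results}

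We give short statements here. Versions with explicit constants are stated and proved in Section \ref{sec:analysis}.

\begin{theorem}\label{thm:upper}
For $\lambda$ and $\kappa$ of order $\mu r/n$ and a suitable $R_0$, the set $\mK$ defines an exact norm $N_*$ with $R(N_*)\le(1+O(\sqrt\theta))\Gamma$. With this norm, Algorithm \ref{alg} has rate $O(\Gamma^2s^2/t^2)$ for every $M$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Every exact norm satisfies $R(N)\ge(1-O(\theta))\Gamma$. If it is also absolute, then the worst-case error of Algorithm \ref{alg} is $\Omega(\Gamma^2s^2/t^2)$.
\end{theorem}

\begin{remark}
The number $\Gamma^2$ is essentially the squared length of a dual certificate, and its three terms have separate causes. One large corruption contributes an entry equal to $1$. This forces $r$ further singular values of size at least $1$. Finally, about $dn$ infinitesimal corruptions can be placed so that the certificate has average entry at least about $\nu$ on them, which contributes $\nu^2dn$.
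\end{remark}

\begin{theorem}\label{thm:perm}
The least value of $R(N)^2$ over exact norms that are invariant under all permutations of the entries is $\Theta(r+\theta^2n)$.
\end{theorem}

\begin{remark}
Our lower bounds on $R(N)$ come from Lemma \ref{lem:oblique}, so they hold for the scale-free ratio $R(N)/D$. The upper bounds hold for this ratio too, since $D\ge1$. Hence the optimal values do not depend on our choice to normalize at $E_{11}$.
\end{remark}

\subsection{Consequences for Robust PCA problems}

\subsubsection{Linear optimization over the new constraint}

As in \cite{GKS}, the analysis treats the steps of Algorithm \ref{alg} as exact. Maximizing $\act{G,\cdot}$ over $\mK$, for $G\ne0$, reduces to two scalar searches and smooth problems in $2n$ variables. No SVD is needed.

For $u\ge0$, let $(Z,a,b)$ be the Euclidean projection of $(uG,0,0)$ onto $\mC$, and put $Y(u)=uG-Z$. The optimality condition of the projection says that $(Z,a,b)$ attains the maximum in \eqref{eq:K} at $Y(u)$. Thus $2uG\in\partial F(Y(u))$, that is, $Y(u)$ minimizes $F-2u\act{G,\cdot}$. It follows that $F(Y(u))$ is continuous and nondecreasing, and runs from $0$ to $\infty$. When it equals $1$, the point $Y(u)$ is the required maximizer.

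By Lagrange duality for the norm constraint in $\mC$, the projection onto $\mC$ agrees with the projection onto $\mQ$ until that constraint becomes tight, and is constant in $u$ from then on. To project onto $\mQ$, minimize
\[
\norm a_2^2+\norm b_2^2+\sum_{i,j}\big(u|G_{ij}|-\lambda-\sqrt\kappa(a_i+b_j)\big)_+^2,
\]
whose minimizer is nonnegative, and clip $uG$ at the resulting thresholds. This function has condition number at most $1+2\kappa n$, which is $1+4\mu r$ for $N_*$. Accelerated gradient descent solves it to relative accuracy $\epsilon$ in $O(\sqrt{\mu r}\log(1/\epsilon))$ passes over $G$.

\subsubsection{Comparison with the $\ell_{1+\delta}$ constraint}\label{sec:lp}

The $\ell_{1+\delta}$ norm is not exact for any $\delta>0$. Its only subgradient at $E_{11}$ is $E_{11}$, whereas Proposition \ref{prop:long} below requires a longer one. Moreover, the dimension factor in its rate reflects the actual behavior of the algorithm.

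\begin{proposition}\label{prop:lp}
Let $N=\norm\cdot_{1+\delta}$ with $0<\delta<1$, let $s>0$, and put $K=(d(n-1))^{(1-\delta)/(1+\delta)}$. There is a sparse $S$ with $N(S)=s$ such that Algorithm \ref{alg}, run with $M=S$, $\tau=0$ and $Y_1=sE_{11}/2$, satisfies
\[
\fro{Y_t-S}\ge0.9\fro S\quad\text{and}\quad h_t\ge0.4\,s^2/K\qquad\text{whenever }t+2\le0.06K.
\]
\end{proposition}

The proof is in the appendix. At the last such $t$ we have $h_t=\Omega(Ks^2/t^2)$, which matches \cite[Table 1]{GKS} when $d$ is proportional to $n$. For fixed $\mu$, $r$ and $\theta$, halving the relative error on this instance thus takes $\Omega(n^{2(1-\delta)/(1+\delta)})$ iterations. With the norm $N_*$ and $s=N_*(S)$, it takes $O(1)$ iterations by Theorem \ref{thm:upper:detail}.

\subsubsection{Approximate recovery does not remove the rank}

Suppose that $R:=R(N)<\sqrt r$, and set $\alpha=2-2R/\sqrt r$. Take $S=E_{11}$ and an incoherent $L=2UV^\top$ of rank $r$. Consider
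\[
X=L-\frac\alpha rUV^\top+\alpha E_{11},\qquad Y=(1-\alpha)E_{11}+\frac\alpha rUV^\top.
\]
Then $X+Y=L+S$ and $\nuc X\le\nuc L$. Definition \ref{def:curv}, applied to $\pm E_{11}$, shows that the unit ball of $N$ contains the ball of radius $\alpha(2-\alpha)/(2R)=\alpha/\sqrt r$ around $(1-\alpha)E_{11}$. Hence $N(Y)\le1$, and $(X,Y)$ is optimal. Its error in the entry $(1,1)$ is at least $\alpha(1-\nu/r)\ge0.99\alpha$. So for \emph{any} norm with $R\le\sqrt r/2$, some optimal solution has an error essentially as large as the corruption itself.

\section{Curvature and Rate of Convergence Analysis}\label{sec:analysis}

Both of our constructions rest on the next proposition. The certificate in its proof has the form used in \cite{CSPW,HKZ}. Here its entries must also follow the magnitudes of $S$, and its Frobenius norm must be controlled.

\begin{proposition}\label{prop:cert}
Let $(L,S)$ be admissible with $S\in\partial\mK$. Let $\Omega$ be the support of $S$, and put $w_{ij}=\lambda+\kappa(\rho_i(S)+\gamma_j(S))$. Let $\mathcal B$ be the set of matrices $\Delta$ supported on $\Omega$ with $|\Delta_{ij}|\le2w_{ij}$. For $c>0$, put $T(\Delta)=cUV^\top-\Pi(S+\Delta)$. Suppose that every $\Delta\in\mathcal B$ satisfies
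\begin{enumerate}
\item[(a)] $\op{S+\Delta}\le c$,
\item[(b)] $|T(\Delta)_{ij}|\le w_{ij}$ for all $i,j$,
\item[(c)] $1+2\kappa d+\fro{T(\Delta)}^2+\sum_{(i,j)\in\Omega}w_{ij}^2\le R_0^2$.
\end{enumerate}
Then for all $Y\in\mK$ and all $X$ with $\nuc X\le\nuc L$,
\begin{equation}\label{eq:errorbound}
\fro{Y-S}^2\le2R_0\fro{X+Y-L-S}.
\end{equation}
\end{proposition}
\begin{proof}
Send $\Delta$ to the matrix with entries $w_{ij}\sign S_{ij}-T(\Delta)_{ij}$ on $\Omega$ and zeros elsewhere. By (b), this continuous map sends the box $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $\Delta$. Put $Z=\Delta+T(\Delta)$. Then $Z_{ij}=w_{ij}\sign S_{ij}$ on $\Omega$, and $Z_{ij}=T(\Delta)_{ij}$ off $\Omega$.

Let $a_i=\sqrt\kappa\rho_i(S)$ and $b_j=\sqrt\kappa\gamma_j(S)$. By (b), $(Z,a,b)\in\mQ$. Since $\fro S\le1$, Lemma \ref{lem:proj} gives $\norm a_2^2+\norm b_2^2\le2\kappa d$. So $(Z,a,b)\in\mC$ by (c). This triple satisfies \eqref{eq:maximizer} for $Y=S$, and therefore attains the maximum in \eqref{eq:K}. As $F(S)=1$, its constraint \eqref{eq:ball} is tight at $S$. With $\Lambda=S+Z$, we obtain $\fro\Lambda\le R_0$ and $\fro{Y+Z}\le\fro\Lambda$ for all $Y\in\mK$. The latter reads
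\begin{equation}\label{eq:normalY}
\fro{Y-S}^2+2\act{\Lambda,Y-S}\le0.
\end{equation}
On the other hand,
\[
\Lambda=cUV^\top+(I-UU^\top)(S+\Delta)(I-VV^\top).
\]
By (a), $\op\Lambda\le c$. Also $\act{\Lambda,L}=c\nuc L$, so $2\act{\Lambda,X-L}\le0$. Adding this to \eqref{eq:normalY} and applying Cauchy--Schwarz gives \eqref{eq:errorbound}.
\end{proof}

Let $N_0$ be the gauge of $\mK$. If (a)--(c) can be met for every admissible pair with $S\in\partial\mK$, then $N:=N_0/N_0(E_{11})$ is exact. Indeed, the case $S=0$ is trivial. Otherwise we rescale so that $S\in\partial\mK$. Any optimal pair has $X+Y=L+S$, and \eqref{eq:errorbound} forces $Y=S$.

We also record that
\begin{equation}\label{eq:gauge}
R(N)\le R_0N_0(E_{11}),\qquad\fro S\le N_0(S)\le(1+2\kappa d)\fro S+2\lambda\norm S_1\quad\text{for sparse }S.
\end{equation}
To see the last inequality, call its right-hand side $\beta$. Since $\fro S\le\beta$, inequality \eqref{eq:uncapped} gives $F(S/\beta)\le(1+2\kappa d)\fro S^2/\beta^2+2\lambda\norm S_1/\beta\le1$.
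\medskip

The next statement is the full version of Theorem \ref{thm:upper}.

\begin{theorem}\label{thm:upper:detail}
Let $\lambda=(1+5\sqrt\theta)\nu$, $\kappa=2\nu$ and $R_0=(1+6\sqrt\theta)\Gamma$. Then $N_*:=N_0/N_0(E_{11})$ is an absolute exact norm, and
\[
R(N_*)\le(1+8\sqrt\theta)\,\Gamma.
\]
For all $M$, $\tau$ and $s$, Algorithm \ref{alg} with $N=N_*$ satisfies
\[
h_t\le\max\Big\{\frac{175\,\Gamma^2s^2}{(t+4)^2},\ \frac{60\,h_1}{(t+2)^3}\Big\}.
\]
If $(L,S)$ is admissible, $\tau=\nuc L$ and $s=N_*(S)$, then $s\le(1+4\theta+3\sqrt{\theta\mu r})\fro S$, and every feasible pair satisfies $\fro{Y-S}^2\le4\Gamma s\fro{X+Y-L-S}$.
\end{theorem}
\begin{proof}
Put $\ell=1+5\sqrt\theta\le1.5$. We use repeatedly that $\theta\le\sqrt\theta/10$. Fix $(L,S)$ and $\Delta\in\mathcal B$ as in Proposition \ref{prop:cert}, and write $\rho_i=\rho_i(S)$ and $\gamma_j=\gamma_j(S)$.

We first bound $\Delta$. By Lemma \ref{lem:proj} and Cauchy--Schwarz, any $d$ of the numbers $\gamma_j$ sum to at most $d$. Hence
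\[
\rho_i(\Delta)\le2(\lambda d+\kappa d\rho_i+\kappa d)\le4\theta\rho_i+7\theta,
\]
and likewise $\gamma_j(\Delta)\le4\theta\gamma_j+7\theta$. Next, $\sum_\Omega\rho_i^2\le d^2$ and $\sum_\Omega\gamma_j^2\le d^2$, so
\begin{equation}\label{eq:wminus}
\Big(\sum_\Omega(w_{ij}-\lambda)^2\Big)^{1/2}\le2\kappa d=4\theta.
\end{equation}
The indicator matrix of $\Omega$ has spectral norm at most $d$. Since $\Delta$ is dominated entry-wise by $2w$ on $\Omega$, we get $\op\Delta\le2(\lambda d+4\theta)\le11\theta$. So (a) holds with $c=1+11\theta$.

For (b), apply Lemma \ref{lem:proj} to $S$ and to $\Delta$, and use $|(UV^\top)_{ij}|\le\nu$:
\begin{align*}
|T(\Delta)_{ij}|&\le\nu\big[c+(\rho_i+\gamma_j+\sqrt\theta)+(4\theta(\rho_i+\gamma_j)+25\theta)\big]\\
&=\nu(1+\sqrt\theta+36\theta)+\nu(1+4\theta)(\rho_i+\gamma_j)\le w_{ij}.
\end{align*}

For (c), the same lemma gives
\[
\fro{T(\Delta)}\le(1+11\theta)\sqrt r+\sqrt{2\theta}+11\theta\sqrt{2r}\le\ell\sqrt r.
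\]
By \eqref{eq:wminus} and $|\Omega|\le dn$, we have $(\sum_\Omega w_{ij}^2)^{1/2}\le\ell\sqrt{\theta\mu r}+4\theta$. Also $1+2\kappa d=1+4\theta\le\ell^2$. The square root of the left-hand side of (c) is therefore at most
\[
\Big(\ell^2+\ell^2r+\big(\ell\sqrt{\theta\mu r}+4\theta\big)^2\Big)^{1/2}\le\ell\,\Gamma+4\theta\le R_0.
\]
Thus $N_*$ is exact.

By \eqref{eq:gauge}, $1\le N_0(E_{11})\le1+7\theta$, and so $R(N_*)\le R_0N_0(E_{11})\le(1+8\sqrt\theta)\Gamma\le1.8\Gamma$. The rate now follows from Lemma \ref{lem:rate} in the appendix. The bound on $s$ follows from \eqref{eq:gauge} and $\norm S_1\le\sqrt{dn}\fro S$. Finally, rescaling \eqref{eq:errorbound} replaces $2R_0$ by $2R_0N_0(S)=2R_0N_0(E_{11})s\le4\Gamma s$.
\end{proof}

We turn to the lower bounds. In the rest of this section, the nuclear norm in Problem \eqref{eq:model} and in Definition \ref{def:exact} may be replaced by any unitarily invariant norm. The next lemma says that infinitesimal corruptions let us choose the face of $\partial N(S)$ in which a certificate must lie.

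\begin{lemma}\label{lem:face}
Let $N$ be exact. Let $L=UV^\top\ne0$ be incoherent, where $U$ and $V$ have orthonormal columns. Let $S\ne0$ and $P$ be such that $S+\epsilon P$ is sparse for all $\epsilon>0$. Then some maximizer $\Lambda$ of $\act{\cdot,P}$ over $\partial N(S)$ has the form
\begin{equation}\label{eq:form}
\Lambda=UAV^\top+W,\qquad U^\top W=0,\quad WV=0,\quad A=A^\top\succeq\op W I.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal X$ be the ball of the unitarily invariant norm that has $L$ on its boundary. For small $\epsilon>0$, put $S_\epsilon=S+\epsilon P$. By exactness, the convex bodies $\mathcal X$ and $\{L+S_\epsilon-Y:N(Y)\le N(S_\epsilon)\}$ meet only at $L$. A separating hyperplane gives $\Lambda_\epsilon\in\partial N(S_\epsilon)$ that is an outer normal to $\mathcal X$ at $L$. By monotonicity of $\partial N$, we have $\act{\Lambda_\epsilon-\Lambda',P}\ge0$ for all $\Lambda'\in\partial N(S)$.

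The matrices $\Lambda_\epsilon$ have dual norm $1$. Let $\Lambda$ be a limit point as $\epsilon\to0$. It lies in $\partial N(S)$, maximizes $\act{\cdot,P}$ there, and is an outer normal to $\mathcal X$ at $L$. A matrix and a subgradient of a unitarily invariant norm at that matrix have a simultaneous SVD, with both lists of singular values in nonincreasing order \cite{Lewis}. For $L=UV^\top$ this gives \eqref{eq:form}.
\end{proof}

\begin{proposition}\label{prop:long}
If $N$ is exact, then some $\Lambda\in\partial N(E_{11})$ satisfies $\fro\Lambda^2\ge(1-2\theta)\Gamma^2$.
\end{proposition}
\begin{proof}
Every $\Lambda\in\partial N(E_{11})$ has $\Lambda_{11}=1$. Let $\sigma(P)=\max\{\act{\Lambda,P}:\Lambda\in\partial N(E_{11})\}$. Put $m=\lceil1/\nu\rceil>d$ and $J=\lfloor(n-1)/m\rfloor$. Choose disjoint sets $I_1,\ldots,I_J\subseteq\{2,\ldots,n\}$ of size $m$.

We construct $0/1$ matrices $P_0=0,P_1,\ldots,P_J$ with $\sigma(P_k)\ge kd$. The matrix $P_k$ will be supported on the blocks $I_1\times I_1,\ldots,I_k\times I_k$, with exactly $d$ ones in each row and column of each block.

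Given $P_{k-1}$, let $u$ be the indicator vector of $I_k$ divided by $\sqrt m$. The matrix $uu^\top$ is incoherent, because $1/m\le\nu$. Apply Lemma \ref{lem:face} with $L=uu^\top$, $S=E_{11}$ and $P=P_{k-1}$. It gives $\Lambda\in\partial N(E_{11})$ with
\[
\act{\Lambda,P_{k-1}}=\sigma(P_{k-1})\qquad\text{and}\qquad u^\top\Lambda u=\op\Lambda\ge1.
\]
So the entries of $\Lambda$ on $I_k\times I_k$ sum to at least $m$. This block is a disjoint union of $m$ cyclic diagonals. The $d$ diagonals with the largest sums have total at least $d$. Adding their indicator matrix to $P_{k-1}$ defines $P_k$, and $\sigma(P_k)\ge\act{\Lambda,P_k}\ge\sigma(P_{k-1})+d$.

Let $P=P_J$. By the Schur--Horn theorem, there is $U\in\reals^{n\times r}$ with orthonormal columns whose rows all have squared norm $r/n\le\nu$. Let $V=\mathrm{diag}(-1,e,\ldots,e)\,U$, where $e\in\{-1,1\}$. The first column of $P$ is zero, so we can choose $e$ such that $\act{UV^\top,P}\le0$. The first row of $V$ is the negative of the first row of $U$. Hence $(UAV^\top)_{11}\le0$ for every $A\succeq0$, including $A=I$.

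Apply Lemma \ref{lem:face} once more, with $L=UV^\top$, $S=E_{11}$ and this $P$. In \eqref{eq:form} we have $\op W\ge W_{11}\ge\Lambda_{11}=1$, and so $\act{\Lambda,UV^\top}=\mathrm{Tr}(A)\ge r$. Also $\act{\Lambda,P}\ge Jd$. Set
\[
Q=E_{11}+UV^\top+P/m.
\]
Its three summands have nonpositive pairwise inner products, and $\fro P^2=Jmd$. Therefore
\[
\fro Q^2\le1+r+Jd/m\le\act{\Lambda,Q}.
\]
By Cauchy--Schwarz, $\fro\Lambda^2\ge1+r+Jd/m$. Finally, $J\ge n/m-1$ and $1/\nu\le m\le(1+\theta)/\nu$, so
\[
Jd/m\ge\frac{\nu^2dn}{(1+\theta)^2}-\theta\ge(1-2\theta)\theta\mu r-\theta.\qedhere
\]
\end{proof}

We can now prove Theorem \ref{thm:lower} in the following precise form.

\begin{theorem}\label{thm:lower:detail}
Every exact norm satisfies $R(N)^2\ge(1-2\theta)\Gamma^2$. Suppose in addition that $N$ is absolute, and let $s>0$. Then for every sufficiently large $t$ there is $M$ with $N(M)\le s$ such that Algorithm \ref{alg}, run with $\tau=0$ and $X_1=Y_1=0$, satisfies
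\[
h_t\ge\frac{\Gamma^2s^2}{9(t+4)^2}.
\]
If the unit ball of $N$ is not strictly convex, this holds for a suitable breaking of ties in the choice of $W_t$.
\end{theorem}
\begin{proof}
Take $\Lambda$ from Proposition \ref{prop:long}. The first claim is Lemma \ref{lem:oblique} with $S=E_{11}$.

For the second claim, write $\Lambda=E_{11}+H$, where $H_{11}=0$. Since $N$ is absolute, $E_{11}-H\in\partial N(E_{11})$. By convexity, $E_{11}+uH\in\partial N(E_{11})$ for all $|u|\le1$. Consequently, if $|g|\ge\epsilon>0$, then $\sign(g)sE_{11}$ maximizes $\act{gE_{11}+\epsilon H,\cdot}$ over $\{N\le s\}$. The maximizer is unique if the ball is strictly convex.

Let $\epsilon=s/(2(t+4))$ and $M=\epsilon\Lambda$. When $t+4\ge N(\Lambda)/2$, we have $N(M)\le s$, so the optimal value is $0$. Define $y_1=0$ and $y_{j+1}=(1-\eta_j)y_j+(-1)^{j+1}\eta_js$. Substitution verifies that
\[
(-1)^jy_j=s\,\frac{6(j+3)^2-3+93(-1)^j}{4(j+2)(j+3)(j+4)}.
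\]
We have $y_2=s/2$. For $j\ge3$, the numerator exceeds $4(j+2)(j+3)$ by at least $2(j-3)(j+11)\ge0$. Hence $(-1)^jy_j\ge s/(j+4)\ge2\epsilon$ for $2\le j\le t$.

It follows that for $1\le j\le t$, the number $g_j=\epsilon-y_j$ has sign $(-1)^{j+1}$ and satisfies $|g_j|\ge\epsilon$. By induction on $j\le t$, the algorithm has
\[
Y_j=y_jE_{11},\qquad G_j=g_jE_{11}+\epsilon H,\qquad W_j=(-1)^{j+1}sE_{11}.
\]
Thus $h_t=\frac12\fro{G_t}^2\ge\frac12\epsilon^2\fro\Lambda^2\ge0.98\,\Gamma^2s^2/(8(t+4)^2)$.
\end{proof}

\begin{remark}
The second claim shows that the factor $\Gamma^2$ appears even when the low-rank component is known in advance. It concerns the prescribed step-sizes, and says nothing about line-search or other algorithms. The first claim limits every guarantee that is stated in terms of $R(N)$.
\end{remark}

It remains to prove Theorem \ref{thm:perm}, which we also restate with constants.

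\begin{theorem}\label{thm:perm:detail}
Every exact norm that is invariant under all permutations of the entries satisfies $R(N)^2\ge0.49(r+\theta^2n)$. Conversely, the parameters $\lambda=4\nu\sqrt d$, $\kappa=0$ and $R_0=5\sqrt{r+\theta^2n}$ give such a norm with $R(N)^2\le30(r+\theta^2n)$.
\end{theorem}
\begin{proof}
For the lower bound, let $m=\lceil1/\nu\rceil$, so that $d<m\le n$. Let $v$ be the indicator vector of $\{1,\ldots,m\}$ divided by $\sqrt m$, and let $S=E_{11}+\cdots+E_{1d}$. Let $P$ be a $0/1$ matrix supported on $\{d+1,\ldots,n\}^2$, with $d$ ones in each of these rows and columns. Apply Lemma \ref{lem:face} with $L=(-v)v^\top$, this $S$, and the direction $-P$. We obtain a minimizer $\Lambda$ of $\act{\cdot,P}$ over $\partial N(S)$ such that $\Lambda v=-\op\Lambda v$.

The first coordinate of this equation gives $\sum_{j\le m}\Lambda_{1j}\le0$. The first $d$ terms sum to $\act{\Lambda,S}=N(S)$. So there is an index $j$ with $d<j\le m$ and
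\[
\Lambda_{1j}\le-\frac{N(S)}{m-d}\le-\nu N(S).
\]
Let $(k,l)$ be in the support of $P$. The matrix $S$ vanishes at both $(k,l)$ and $(1,j)$. By permutation invariance, exchanging these two entries of $\Lambda$ gives another element of $\partial N(S)$. Since $P_{1j}=0$ and $\Lambda$ is a minimizer, $\Lambda_{kl}\le\Lambda_{1j}$.

Thus $\Lambda$ has at least $d(n-d)$ entries of absolute value at least $\nu N(S)$. As $\fro S=\sqrt d$, Lemma \ref{lem:oblique} gives
\[
R(N)^2\ge\nu^2d^2(n-d)\ge0.99\,\theta^2n.
\]
Averaging this with $R(N)^2\ge0.98r$, from Theorem \ref{thm:lower:detail}, proves the lower bound.

For the upper bound, note that $\mK$ is permutation-invariant when $\kappa=0$. We check the conditions of Proposition \ref{prop:cert}. Now $w_{ij}=\lambda$, so $\rho_i(\Delta)$, $\gamma_j(\Delta)$ and $\op\Delta$ are all at most $2\lambda d$. Hence (a) holds with $c=1+2\lambda d=1+8\theta\sqrt d$. Since $\rho_i(S),\gamma_j(S)\le\sqrt d$, Lemma \ref{lem:proj} gives
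\[
|T(\Delta)_{ij}|\le\nu\big(c+2\sqrt d+\sqrt\theta+6\lambda d\big)\le3.1\nu\sqrt d+8\theta\lambda\le\lambda,
\]
which is (b). Using $dr\le n/100$, we also have
\[
\fro{T(\Delta)}^2\le(1+\sqrt2)^2c^2r\le12r(1+64\theta^2d)\le12r+8\theta^2n.
\]
Together with $\sum_\Omega w_{ij}^2\le\lambda^2dn=16\theta^2n$, this gives (c). So the norm is exact, and \eqref{eq:gauge} gives $R(N)\le(1+2\lambda)R_0\le1.08R_0$.
\end{proof}

\section{Appendix}

The following lemma is the $O(1/t^2)$ theorem of \cite{GKS} for Problem \eqref{eq:model}. The argument is theirs. We include it to fix the constants and to separate the contribution of $h_1$.

\begin{lemma}\label{lem:rate}
If $R=R(N)<\infty$, then Algorithm \ref{alg} satisfies, for all $t\ge1$,
\[
h_t\le\max\Big\{\frac{54R^2s^2}{(t+4)^2},\ \frac{60h_1}{(t+2)(t+3)(t+4)}\Big\}.
\]
\end{lemma}
\begin{proof}
Put $C_t=X^*+Y^*-X_t-Y_t$. Then $h_t=\act{G_t,C_t}-\frac12\fro{C_t}^2$. Since $G_{t+1}=\eta_t(A_t-V_t)$, the choice of $V_t$ gives
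\[
\fro{G_{t+1}}\le\eta_t\fro{A_t-X^*}=\fro{G_t-\eta_tC_t-\eta_t(W_t-Y^*)}.
\]
Expanding the square and using $\eta_t\le1/2$, we get
\[
h_{t+1}\le(1-\eta_t)h_t-\eta_t\act{G_t,W_t-Y^*}+\eta_t^2\fro{W_t-Y^*}^2.
\]
The supporting ball at $W_t$ gives $2Rs\act{G_t,W_t-Y^*}\ge\fro{G_t}\fro{W_t-Y^*}^2$.

If $\fro{G_t}\ge2Rs\eta_t$, it follows that $h_{t+1}\le\frac{t+2}{t+5}h_t$. This preserves both terms of the claimed bound, because $(t+2)(t+5)\le(t+4)^2$. Otherwise $h_t\le\frac12\fro{G_t}^2\le2R^2s^2\eta_t^2$. As $\fro{W_t-Y^*}\le2Rs$, we then get $h_{t+1}\le6R^2s^2\eta_t^2=54R^2s^2/(t+5)^2$. The lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lp}]
By scaling, let $s=1$. Put $p=1+\delta$ and $q=p/\delta>2$. Let $S$ have $d$ equal positive entries in each row and column of $\{2,\ldots,n\}^2$ and zeros elsewhere, scaled so that $\norm S_p=1$. Then $\norm S_q=\fro S^2=1/K$.

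Suppose that $Y_j=x_jS+y_jE_{11}$ with $x_j<1$ and $y_j\ne0$. The equality case of H\"older's inequality gives
\[
W_j=z_j^{q-1}w_jS-\sign(y_j)w_jE_{11},\qquad z_j=\frac{1-x_j}{K|y_j|},\qquad w_j=(1+z_j^q)^{-1/p}.
\]
Put $\zeta_j=(j+2)|y_j|/3$ and $k_j=(j+3)/(j+5)\in[2/3,1)$. Fix $t$ with $t+2\le0.06K$. We show by induction that
\begin{equation}\label{eq:invariant}
0\le x_j\le0.1\quad\text{and}\quad0.2\le\zeta_j\le0.8\qquad\text{for all }j\le t.
\end{equation}

Whenever \eqref{eq:invariant} holds at $j$, we have $z_j=(1-x_j)(j+2)/(3K\zeta_j)\le0.1$, and so $0.99\le w_j\le1$. The update rule then gives
\[
0\le x_{j+1}\le0.1\qquad\text{and}\qquad\zeta_{j+1}=k_j(w_j-\zeta_j)\in(0,0.8].
\]
Only the lower bound on $\zeta$ remains. We have $x_1=0$, $\zeta_1=0.5$ and $\zeta_2\ge0.32$. Suppose that \eqref{eq:invariant} holds at $j$ and $j+1$. Since $k_{j+1}\ge k_j$,
\[
\zeta_{j+2}\ge k_j\big(w_{j+1}-k_jw_j+k_j\zeta_j\big).
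\]
If $\zeta_j\ge0.3$, the bracket is at least $0.99-0.7k_j$. If $\zeta_j<0.3$, then $\zeta_{j+1}\ge0.46$, and
\[
\frac{z_{j+1}}{z_j}\le\frac1{0.9}\cdot\frac43\cdot\frac{0.3}{0.46}<1.
\]
In this case $w_{j+1}\ge w_j$, so the bracket is at least $0.99(1-k_j)+0.2k_j$. In both cases $\zeta_{j+2}\ge k_j(0.99-0.79k_j)$. This concave function of $k_j$ is at least $0.2$ at both ends of $[2/3,1]$, which proves \eqref{eq:invariant}.

Finally, $\fro{Y_t-S}\ge(1-x_t)\fro S\ge0.9\fro S$, and $h_t=\frac12\fro{Y_t-S}^2\ge0.4/K$.
\end{proof}

\end{document}
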